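# On the Undecidability of Learning Description Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carin-$\mathcal{ALN}$ extends the hypothesis language of inductive logic programming (ILP) by admitting description logic terms in the bodies of function-free rules. Kietz [2002] proposed to learn such rules by translating the learning problem into ordinary ILP. We show that under the open-world semantics of the language there is no complete and terminating learning algorithm at all: it is undecidable whether a single non-recursive rule is consistent with given examples and ground facts. No terminology is involved. The result holds for a fixed signature, four examples, every bound on the depth of terms, and facts that describe all but two individuals completely. We also find the borderline. For any choice of $\mathcal{ALN}$ constructors, the problem is decidable if and only if rules may use neither value restrictions nor at-most restrictions. The construction further shows that learning $\mathcal{ALE}$ or $\mathcal{ALEN}$ concepts from ground $\mathcal{ALN}$ facts is undecidable, and that least general generalizations of Carin-$\mathcal{ALN}$ rules cannot be computed.

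## 1 Introduction

Levy and Rousset [1998] introduced Carin to reason with Horn rules and description logic in one formalism, and Rouveirol and Ventos [2000] suggested its $\mathcal{ALN}$ variant as a hypothesis language. Its attraction is that a rule can speak about *all* fillers of a role and can bound their number. Kietz [2002] defined the corresponding learning problem, the induction of description logic programs (IDLP). He concentrated on its most basic case, learning one rule from ground facts. His method completes the facts, encodes the terms as Horn literals, and hands the result to an ILP system. The aim was to carry the theory and the algorithms of ILP over to Carin-$\mathcal{ALN}$.

The obstacle is reasoning by cases. Kietz noticed it for sets of rules, but it already occurs within a single rule, as is known from query answering [Schaerf, 1993]. Consider the facts

$$\mathit{has\_car}(t,a),\ \mathit{has\_car}(t,b),\ \mathit{next}(a,b),\ \mathit{next}(b,c),\ \mathit{load}(a,l),\ [\le 0\ \mathit{load}](c)$$

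and the rule

$$h(T)\leftarrow \mathit{has\_car}(T,X),\ \mathit{load}(X,L),\ \mathit{next}(X,Y),\ [\le 0\ \mathit{load}](Y).$$

If $b$ has a load we take $X=b$, and otherwise $X=a$. So $h(t)$ follows, although no single substitution works in all models. The subsumption test of [Kietz, 2002, Theorem 2] is therefore incomplete. Since coverage is decidable, one might still expect a more expensive completion or learner to succeed.

This paper shows that none does. **The existence of a consistent rule is undecidable as soon as rules may contain value restrictions or at-most restrictions, and it is decidable otherwise.** The two terms $\le 1\,r$ and $\le 1\,s$ are enough for undecidability, and so are $\forall r.A$ and $\forall s.A$. Thus each of the two features for which the language was proposed rules out complete learning. The result concerns unrestricted Horn parts under open-world semantics. It does not apply to the determinate and local rules of [Kietz, 2002, Theorem 5], or to the closed-world data of his experiment.

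For ordinary function-free rules and facts, consistency is decided by the product construction of Plotkin [1970] and is coNExpTime-complete [Willard, 2010; ten Cate and Dalmau, 2015]. The closest undecidability results concern ontologies. Botoeva et al. [2019] proved that conjunctive query inseparability of $\mathcal{ALC}$ knowledge bases is undecidable. Funk et al. [2019] proved undecidability for separating examples by $\mathcal{EL}$ or $\mathcal{ELI}$ concepts under $\mathcal{ALC}$ ontologies, and by $\mathcal{ELI}$ concepts under $\mathcal{ELI}$ ontologies. Jung et al. [2020] treat least general generalizations under ontologies. These proofs rely on an ontology that forces unboundedly large structures. Here there is no ontology, and the facts do not force a single unnamed individual to exist. The unbounded structure arises only from the case distinctions that the hypothesis itself makes. We borrow from Botoeva et al. the use of products of all relevant models. Our negative example is a homomorphism dual of a regular family of trees, in the spirit of [Erdős et al., 2013].

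Section 2 defines the language and the learning problem. In section 3 we encode counter automata (3.1) as ground facts (3.2), turn accepting runs into consistent rules (3.3) and consistent rules into accepting runs (3.4), and derive the borderline of decidability (3.5). Section 4 applies the construction to programs with several rules, to concept learning and to least general generalizations.

## 2 Description Logic Programs

**Definition 1 (terms).** *$\mathcal{ALN}$-terms* are built from $\top$, $\bot$, primitive concepts $Q$, their negations $\neg Q$, and number restrictions $\ge nR$ and $\le nR$, by conjunction $C\sqcap D$ and value restriction $\forall R.C$. Here $R$ is a primitive role. *$\mathcal{ALEN}$-terms* may also use $\exists R.C$. The *depth* of an $\mathcal{ALN}$-term is the nesting depth of $\forall$ in it. For $O\subseteq\{\neg,\ge,\le,\forall\}$, the language $\mathcal L(O)$ consists of the terms built from $\top$, $\bot$, primitive concepts, $\sqcap$ and the constructors in $O$.

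The semantics is the usual one. An element $y$ is an *$R$-filler* of $x$ if $R(x,y)$ holds. Number restrictions count the $R$-fillers, while $\forall R.C$ and $\exists R.C$ say that all of them, or some of them, satisfy $C$. We write $\exists r^j.C$ for $j$ nested existential restrictions.

**Definition 2 (facts, closed individuals).** The background knowledge $B$ is a finite satisfiable set of *ground facts*, i.e. ground atoms and assertions $C(a)$ with $C$ an $\mathcal{ALN}$-term. Different constants denote different elements. An individual $a$ is *closed* if $B$ contains

- $Q(a)$ or $\neg Q(a)$ for each primitive concept $Q$ of its signature, and
- $[\le mR](a)$ for each role $R$ of its signature, where $m$ is the number of facts $R(a,b)$ in $B$.

In every model of $B$, a closed individual has exactly the listed primitive concepts and fillers.

**Definition 3 (rules, matches, coverage).** A *rule* has the form $h(\bar X)\leftarrow L_1,\dots,L_n$, where each $L_i$ is an atom or a term applied to a variable. The body uses the signature of $B$, which does not contain $h$. Rules have no constants and are *linked*: each variable is connected to a head variable through body literals. A *match* at $\bar a$ in an interpretation is an assignment that sends $\bar X$ to $\bar a$ and makes the body true. A rule $H$ *covers* $\bar a$ if $B,H\models h(\bar a)$. Equivalently, $H$ has a match at $\bar a$ in every model of $B$.

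Linkedness is no restriction when one rule is learned. If a rule covers some example, its unlinked part is true in every model and can be dropped.

**Definition 4 (the consistency problem).** Given $B$ and finite sets of positive and negative examples, which are tuples of constants of $B$, decide whether some rule of the hypothesis language covers all positive examples and no negative example.

This is the one-rule case of the IDLP consistency problem. An *IDLP learning algorithm* must return such a rule if there is one, and "no" otherwise [Kietz, 2002, Definition 9]. That definition also asks that $B$, the rule and the examples be jointly satisfiable. With one negative example this adds nothing. With several, it asks for one model in which no negative example is matched, and the decision procedure in section 3.5 can test this as well.

We use two published results. First, for rules with $\mathcal{ALEN}$-terms, coverage and implication between rules are decidable; both are instances of existential entailment in $\mathcal{ALCNR}$ [Levy and Rousset, 1998]. Second, halting of two-counter machines started with zero counters is complete for the recursively enumerable sets, or *r.e.-complete* [Minsky, 1967].

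## 3 Induction of a Single Rule

### 3.1 Counter automata

Case distinctions will let us compare the lengths of paths in a rule. We therefore use a machine model whose only tests are equalities between counters. Let $K=\{1,2,3,4\}$.

**Definition 5 (counter automaton).** A *counter automaton* $\mathcal M$ has finitely many states, among them $q_0\ne q_f$, and finitely many transitions $t=(q,\sim_t,t^+,t^-,q')$. Here $\sim_t$ is an equivalence relation on $K$, and $t^+,t^-\in\{0,1\}^K$. At most two transitions leave each state. For $n\in\mathbb Z^K$, the transition $t$ leads from $(q,n)$ to $(q',n+t^+-t^-)$, provided that $n_i=n_k$ whenever $i\sim_t k$. The automaton *accepts* if some run leads from a configuration with state $q_0$ to one with state $q_f$.

**Lemma 1 (Acceptance is r.e.-hard).** *The halting problem for two-counter machines reduces to acceptance of counter automata.*

*Proof.* Put $v_i=n_i-n_4$ for $i=1,2,3$. The machine's counters are $v_1$ and $v_2$, and $v_3$ is auxiliary. A first transition tests that all four entries are equal. Increments are immediate, and $v_i=0$ is the test $n_i=n_4$.

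For the nonzero branch of a conditional decrement, repeat "decrement $v_i$, increment $v_3$" at least once and test $v_i=0$. Then repeat the reverse operation and test $v_3=0$. These tests can be passed exactly when $v_i$ was positive, and they restore its value. Finally decrement $v_i$. No state needs more than two outgoing transitions. $\square$

### 3.2 Encoding an automaton into ground facts

The *control graph* of $\mathcal M$ has as vertices the states, the transitions and one further vertex $w$. Its edges are $w\to w$, $w\to q_0$, and $q\to t$, $t\to q'$ for each transition $t$ from $q$ to $q'$. Label each edge with $d_1$ or $d_2$, so that edges leaving the same vertex have different labels.

The signature has the primitive concepts $A,P$ and the roles $d_1,d_2,e_1,\dots,e_4,r,s$. Our interpretations have three sorts of elements: *nodes*, *cells* and *leaves*. The roles $d_1,d_2$ lead from nodes to nodes, each $e_k$ from nodes to cells, $r$ from cells to cells, and $s$ from cells to leaves. Every node has exactly one $e_k$-filler for each $k$. Nodes and leaves belong to neither $A$ nor $P$. A cell has two *features*:

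- Its *width* is *thin* (in $A$, with one $r$-filler) or *thick* (not in $A$, with two $r$-fillers).
- Its *mark* is *on* (in $P$, with two $s$-fillers shared with no other cell) or *off* (not in $P$, with no $s$-filler).

A *thin loop* is one cell that is its own $r$-filler. A *thick loop* is a pair of cells with the same mark, each having both as $r$-fillers. Every loop has a designated cell, and an $e_k$-edge to the loop ends in that cell.

Let $\kappa_R$ stand for $\le 1\,R$ throughout, or for $\forall R.A$ throughout. In both cases an element without $R$-fillers satisfies $\kappa_R$. Table 1 assigns to each vertex a good loop, a bad loop and a family of tests. For every $j\ge0$, the test is true on the good loop and false on the bad loop.

| vertex | good loop | bad loop | tests |
|---|---|---|---|
| $w$ | thin, off | thick, off | $\mathit{End}_j=\exists r^j.\kappa_r$ |
| state | thin, off | thin, on | $\mathit{Off}_j=\exists r^j.\kappa_s$ |
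| transition | thin, on | thin, off | $\mathit{On}_j=\exists r^j.\exists s.\top$ |

**Table 1.** Loops and tests for the vertices of the control graph

The facts consist of two disjoint parts. The *filter* forces a consistent rule to contain a path to $q_f$ with four tests at each step. The *checker* forces the indices of these tests to form a run. It exploits that on a long path with unknown marks, one of $\mathit{On}_j$ and $\mathit{Off}_{j'}$ is guaranteed to hold exactly when $j=j'$. The tests $\mathit{End}_j$ take care of the models that have no long path.

**Definition 6 (filter).** The finite interpretation $\mathcal F$ has a good loop and a bad loop for each vertex $v$. It has nodes $(v,f,\rho)$ for each *flag* $f\in\{0,1\}$ and each $\rho\subseteq K$. The $e_k$-edge of $(v,f,\rho)$ goes to the bad loop of $v$ if $k\in\rho$, and to the good loop of $v$ otherwise. For each control edge $v\to v'$ with label $d$, there is a $d$-edge from $(v,f,\rho)$ to $(v',f',\rho')$ if and only if

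$$f=0,\qquad\text{or}\qquad \rho'\ne\emptyset,\qquad\text{or}\qquad f'=1\text{ and }v'\ne q_f. \tag{F}$$

**Definition 7 (checker).** The checker has its own copy of each good loop, and two individuals $c_0,c_1$ with $r(c_0,c_1)$. For each vertex $v$ it has nodes $(v,\mu,\rho)$, with a *mode* $\mu\in\{+,-,0\}$ and $\rho\subseteq K$. We call $k$ *open* at this node if $k\in\rho$.

If $k$ is not open, the $e_k$-edge goes to the good loop of $v$. If $k$ is open, it goes to $c_{1-\delta}$, where $\delta=t^\mu_k$ if $v$ is a transition $t$ and $\mu\neq0$, and $\delta=0$ otherwise.

For each control edge $v\to v'$ with label $d$, there is a $d$-edge from $(v,\mu,\rho)$ to $(v',\mu',\rho')$ if and only if all of the following hold.

- **(C1)** $\mu'=0$ if $v=w$ and $\rho\ne\emptyset$, and $\mu'=\mu$ otherwise.
- **(C2)** If $\mu=+$ and $v'$ is a transition $t$, then $\rho'=K\setminus\rho$ and $\rho$ is a union of $\sim_t$-classes.
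- **(C3)** If $\mu=-$ and $v$ is a transition, then $\rho'=K\setminus\rho$.

A node with first component $v$ is said to lie *over* $v$.

**Definition 8 (the learning problem of $\mathcal M$).** $B_{\mathcal M}$ consists of the atomic facts of the filter and the checker, together with the facts that close every individual except $c_0$ and $c_1$. The positive examples are the filter node $u=(w,0,\emptyset)$ and the checker nodes $p^+=(w,+,\emptyset)$ and $p^-=(w,-,\emptyset)$. The negative example is the filter node $z=(w,1,\emptyset)$.

For $m\in\mathbb Z$, we obtain a model $\mathcal I_m$ of $B_{\mathcal M}$ by placing $c_0,c_1$ in a *ladder*. The ladder has two thick cells at each position $j\in\mathbb Z$, whose $r$-fillers are the two cells at position $j+1$. The individuals $c_0$ and $c_1$ are cells at positions $0$ and $1$. The mark is on at position $m$ and off elsewhere.

All filter individuals are closed and have their fillers in the filter. In every model of $B_{\mathcal M}$ they therefore satisfy the same $\mathcal{ALEN}$-terms as in $\mathcal F$.

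### 3.3 From runs to rules

A *tree rule* is a rule whose role literals form a tree directed away from its single head variable.

**Lemma 2 (An accepting run gives a consistent rule).** *If $\mathcal M$ accepts, then some tree rule whose only terms are $\kappa_r$ and $\kappa_s$ covers $u$, $p^+$ and $p^-$, and has a match at $z$ in no model of $B_{\mathcal M}$.*

*Proof.* Take an accepting run. Adding the same constant to all its entries gives another one, so we may assume that the entries lie in $\{0,\dots,N\}$.

The rule has a chain of variables. It begins with the head variable $X$ and variables $Y_0,\dots,Y_N$, all associated with $w$. It continues with one variable for each configuration and each step of the run, in their order of occurrence, associated with the respective state or transition. Consecutive variables are joined by the label of the corresponding control edge. For each $k\in K$ we attach

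- $\exists e_k.\mathit{End}_j$ to $Y_j$,
- $\exists e_k.\mathit{Off}_{n_k}$ to the variable of a configuration $(q,n)$,
- $\exists e_k.\mathit{On}_{n_k+t^+_k}$ to the variable of a step that applies $t$ to $(q,n)$.

Writing the existential restrictions as role literals with new variables gives a tree rule.

*The example $u$.* Send each chain variable to $(v,0,\emptyset)$, where $v$ is its vertex. All tests are then evaluated on good loops.

*The example $z$.* Tests fail on bad loops, so a match must send all chain variables to filter nodes with third component $\emptyset$. By (F), the flag remains 1 along the chain, and the chain cannot enter $q_f$. Hence there is no match.

*The examples $p^\mu$.* Fix a model of $B_{\mathcal M}$. Suppose first that $c_1$ satisfies $\mathit{End}_j$ for some $j\le N$. Send $Y_j$ to $(w,\mu,K)$, the earlier chain variables to $(w,\mu,\emptyset)$, and the later ones to the nodes $(v,0,\emptyset)$ of the checker. This extends to a match.

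Otherwise, every element reached from $c_1$ in at most $N$ steps along $r$ has an $r$-filler. So an $r$-path of length $N$ starts at $c_1$. Each of its elements has an $s$-filler or satisfies $\kappa_s$. Hence $c_1$ satisfies $\mathit{On}_j$ or $\mathit{Off}_j$ for every $j\le N$. For a vector $n$ of the run, put

$$S(n)=\{k\in K : c_1\text{ does not satisfy }\mathit{On}_{n_k}\}.$$

If $k\in S(n)$, then $c_1$ satisfies $\mathit{Off}_{n_k}$. If $k\notin S(n)$, then $c_{1-\delta}$ satisfies $\mathit{On}_{n_k+\delta}$ for both $\delta\in\{0,1\}$, because of $r(c_0,c_1)$. Now treat each step from $(q,n)$ to $(q',n')$ by a transition $t$ as follows.

- For $\mu=+$, send the variable of $(q,n)$ to $(q,+,S(n))$ and the variable of the step to $(t,+,K\setminus S(n))$. The set $S(n)$ is a union of $\sim_t$-classes because $n$ passes the test of $t$. So (C2) holds.
- For $\mu=-$, send the variable of the step to $(t,-,K\setminus S(n'))$ and the variable of $(q',n')$ to $(q',-,S(n'))$. Then (C3) holds, and the tests of the step have the right indices because $n+t^+=n'+t^-$.

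Send the remaining chain variables to $(v,\mu,\emptyset)$. All edges are present and all tests are true, so this extends to a match. $\square$

The arguments for the positive examples do not use the unique name assumption. We need this in section 4.3.

### 3.4 From rules to runs

For the converse we must handle every rule, including rules with cycles and with deeply nested terms. We combine the matches of a rule at the positive examples into a single match at $z$.

Let $\Lambda=\{0\}\cup(\{+,-\}\times\mathbb Z)$. A *tuple* is a family $x=(x_\lambda)_{\lambda\in\Lambda}$ of elements of the same sort, where $x_0$ lies in $\mathcal F$ and $x_{(\mu,m)}$ lies in $\mathcal I_m$ outside the filter. A tuple $y$ is an *$R$-successor* of $x$ if $R(x_\lambda,y_\lambda)$ holds for all $\lambda$. A tuple *satisfies* a term if all its coordinates do. The *start tuple* $x^*$ has $x^*_0=u$ and $x^*_{(\mu,m)}=p^\mu$. We define a map $g$ from tuples to $\mathcal F$.

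*Cell tuples.* For $n\in\mathbb Z$, the features *at offset $n$* from a ladder cell at position $j$ are those of position $j+n$. The features at any offset from a loop cell are its own. Let $y$ be a cell tuple with $y_0$ in a loop of the vertex $v$. Call $n$ a *witness* for $y$ if there is one feature in which all coordinates of $y$, at offset $n$, differ from the bad loop of $v$. Call $y$ *live* if it has a witness. In that case $y_0$ is the cell of the good loop. Put

$$g(y)=\begin{cases}y_0&\text{if $y$ is live,}\\ \text{the designated cell of the bad loop of }v&\text{otherwise.}\end{cases}$$

Two properties follow.

- **(L1)** If $y'$ is an $r$-successor of $y$, then both are live or neither is. Indeed, $n$ is a witness for $y'$ exactly when $n+1$ is one for $y$.
- **(L2)** Each feature of $g(y)$ is shared by some coordinate of $y$. If $y$ is live, take coordinate 0. Otherwise use that the offset 0 is not a witness.

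*Leaf tuples.* A leaf tuple is an $s$-successor of exactly one cell tuple $y$. All coordinates of $y$ have the mark on, and by (L2) so does $g(y)$. Map the leaf tuple to an $s$-filler of $g(y)$.

*Node tuples.* Let $x$ be a node tuple with $x_0=(v,f_0,\rho_0)$. We say that $x$ lies over $v$. Let $x\cdot k$ be its unique $e_k$-successor, and put

$$\rho(x)=\{k\in K: x\cdot k\text{ is not live}\}.$$

Then $\rho_0\subseteq\rho(x)$. The *reached* tuples form the least set that contains $x^*$, and contains every $d_1$- or $d_2$-successor $y$ of a reached tuple with $\rho(y)=\emptyset$. Put $g(x)=(v,f,\rho(x))$, where $f=1$ if $f_0=1$ or $x$ is reached, and $f=0$ otherwise.

All coordinates of $x^*\cdot k$ are thin, whereas the bad loop of $w$ is thick. Hence $\rho(x^*)=\emptyset$ and $g(x^*)=z$.

**Lemma 3 (Reached tuples describe runs).** *If a reached tuple lies over $q_f$, then $\mathcal M$ accepts.*

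*Proof.* Take a path of reached tuples from $x^*$ to a tuple over $q_f$. Labels determine control edges, so all coordinates of a tuple on this path lie over the same vertex. For each tuple $x$ on the path and each $k$, fix a witness for $x\cdot k$. Coordinate 0 of $x\cdot k$ is in the good loop, so the witnessing feature is the one in which the good and bad loops differ.

Over $w$ this feature is the width. All coordinates of $x\cdot k$ are then thin, so none is in a ladder, and $k$ is open in no coordinate of $x$. By (C1), coordinate $(\mu,m)$ therefore has mode $\mu$ along the whole path.

Over states and transitions the feature is the mark. If $n_k$ is the chosen witness for $x\cdot k$, this gives:

1. If $x$ lies over a state and $k$ is open at $x_{(\mu,m)}$, then $1+n_k\ne m$.
2. If $x$ lies over a transition $t$ and $k$ is open at $x_{(\mu,m)}$, then $1-t^\mu_k+n_k=m$.

Consider consecutive tuples over $q,t,q'$, with witness vectors $n,\hat n,n'$. Let $i\sim_t k$, and look at the coordinate $(+,1+n_i)$. By item 1, $i$ is not open over $q$. By (C2), $k$ is not open over $q$ either, and so it is open over $t$. Item 2 gives $\hat n_k-t^+_k=n_i$. Taking $i=k$ yields $\hat n=n+t^+$. For general $i\sim_t k$ it then yields $n_k=n_i$.

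Next look at the coordinate $(-,1+n'_k)$. By item 1, $k$ is not open over $q'$. By (C3) it is open over $t$, and item 2 gives $\hat n_k-t^-_k=n'_k$.

Thus $t$ leads from $(q,n)$ to $(q',n')$. The path leaves $w$ through $q_0$, so the witness vectors over the states form an accepting run. $\square$

**Lemma 4 (The map $g$ preserves roles and terms).** *Suppose that $\mathcal M$ does not accept.*

*(a) If $y$ is an $R$-successor of $x$, then $R(g(x),g(y))$ holds in $\mathcal F$.*

*(b) If $x$ satisfies an $\mathcal{ALEN}$-term, then so does $g(x)$.*

*Proof.* (a) For $s$ and $e_k$ this holds by the definition of $g$. For $r$ it follows from (L1), since the designated cell of a loop is its own $r$-filler.

Let $R$ be $d_1$ or $d_2$. Coordinate 0 shows that the control edge exists, so we only have to check (F). Assume that $g(x)$ has flag 1 and that $\rho(y)=\emptyset$. Then the third component of $y_0$ is empty too. If $x_0$ has flag 1, then (F) for the edge from $x_0$ to $y_0$ shows that $y_0$ has flag 1 and does not lie over $q_f$. Otherwise $x$ is reached. Then $y$ is reached, and by Lemma 3 it does not lie over $q_f$. In both cases $g(y)$ satisfies the last alternative of (F).

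(b) We use induction on the term, for all tuples at once. The cases $\top$, $\bot$ and $\sqcap$ are immediate. If $x$ satisfies $\exists R.C$, choose a suitable filler in each coordinate. This gives an $R$-successor that satisfies $C$, and we apply the induction hypothesis and (a). There remain primitive concepts, their negations, number restrictions and value restrictions. We go through the sorts.

All leaves satisfy the same terms, and a live cell tuple is mapped to one of its coordinates. So the claim holds for these tuples.

Let $x$ be a cell tuple that is not live. Apart from $\forall r.C$, the truth of each remaining term at a cell depends on at most one feature, so (L2) applies. If $x$ satisfies $\forall r.C$, take any $r$-successor $y$ of $x$. It satisfies $C$, and by induction so does $g(y)$. By (L1), $g(y)=g(x)$. All cells of a loop satisfy the same terms, so $g(x)$ satisfies $\forall r.C$.

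Let $x$ be a node tuple. All nodes agree on primitive concepts, have no $r$- or $s$-fillers, and have exactly one $e_k$-filler. In particular, $\forall e_k.C$ agrees with $\exists e_k.C$ on nodes and is handled in the same way. This leaves the restrictions on $d\in\{d_1,d_2\}$.

By (F), the $d$-fillers of a filter node depend only on its vertex and its flag, and raising the flag can only remove fillers. Every $d$-filler of $g(x)$ is therefore a $d$-filler of $x_0$. So $\forall d.C$ and $\le n\,d$ pass from $x_0$ to $g(x)$.

Finally, let $x$ satisfy $\ge n\,d$ with $n\ge1$. A checker node has at most $2^4=16$ fillers for $d$, so $n\le16$. Since $x_0$ has a $d$-filler, a control edge with label $d$ leaves its vertex. Then $g(x)$ has at least $2\cdot 15=30$ fillers for $d$, namely those with $\rho'\neq\emptyset$. $\square$

Lemma 4 remains true if we add primitive concepts and roles that are empty in $\mathcal F$ and in all $\mathcal I_m$.

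**Lemma 5 (Without a run, the negative example is matched).** *Suppose that $\mathcal M$ does not accept. If a rule with $\mathcal{ALEN}$-terms has matches at $u$, $p^+$ and $p^-$ in every $\mathcal I_m$, then it has a match at $z$ in $\mathcal F$.*

*Proof.* For coordinate 0 choose a match at $u$ in $\mathcal I_0$. For coordinate $(\mu,m)$ choose a match at $p^\mu$ in $\mathcal I_m$. The rule is linked, so the first match stays inside the filter and the others stay outside. Each role determines the sorts at both of its ends, so all images of a variable have the same sort. The matches thus assign a tuple to each variable, and $x^*$ to the head variable. By Lemma 4, composing with $g$ gives a match at $g(x^*)=z$. $\square$

### 3.5 The borderline of decidability

**Theorem 1 (Consistency is undecidable).** *Take any class of rules with $\mathcal{ALEN}$-terms that contains all tree rules over the terms $\le1\,r$ and $\le 1\,s$, or all tree rules over the terms $\forall r.A$ and $\forall s.A$. Its consistency problem is r.e.-hard. This holds for a fixed signature, three positive examples, one negative example, and facts of depth 0 in which all but two individuals are closed.*

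*Proof.* If $\mathcal M$ accepts, Lemma 2 gives a consistent rule in the class. Suppose that it does not, and that a rule covers the positive examples. By Lemma 5 the rule has a match at $z$ in $\mathcal F$. This is a match in every model of $B_{\mathcal M}$, so the rule covers $z$. Now apply Lemma 1. $\square$

By Lemma 2, the theorem also holds if a negative example must be matched in *no* model.

**Theorem 2 (The borderline).** *Let $O\subseteq\{\neg,\ge,\le,\forall\}$. The consistency problem for rules with $\mathcal L(O)$-terms is decidable if $O\subseteq\{\neg,\ge\}$, and r.e.-complete otherwise. For background knowledge in which every individual is closed, it is decidable for every $O$.*

*Proof.* The problem is recursively enumerable because coverage is decidable. If $O$ contains $\le$ or $\forall$, hardness follows from Theorem 1.

For the decidable cases we compute a finite set $\mathcal S$ of finite models of $B$ with the following property. For every model $\mathcal I$ of $B$ there is an $\mathcal I'\in\mathcal S$ such that any rule with a match at an example in $\mathcal I'$ also has one there in $\mathcal I$. Coverage can then be tested on $\mathcal S$.

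If all individuals are closed, let $\mathcal S$ contain just the interpretation given by the constants and the atomic facts of $B$.

Now let $O\subseteq\{\neg,\ge\}$. Let $i$ bound the depths and $\nu$ the numbers that occur in $B$. Given a model $\mathcal I$, select $\nu$ outgoing $R$-edges for each element and each role $R$, or all of them if there are fewer. Also select the role facts of $B$. The *level* of an element is its distance from the named individuals along selected edges. Let $\mathcal I'$ consist of the elements of level at most $i+1$ with their primitive concepts, the selected edges that start at level at most $i$, and the atomic facts of $B$.

Consider a subterm of $B$ of depth at most $i-j$ that holds in $\mathcal I$ at an element of level at most $j$, where $0\le j\le i$. By induction it also holds there in $\mathcal I'$: at-least restrictions keep enough fillers, at-most restrictions gain none, and a value restriction passes to fillers of level at most $j+1$. So $\mathcal I'$ is a model of $B$, and its size has a bound computable from $B$. The inclusion of $\mathcal I'$ in $\mathcal I$ preserves atoms and $\mathcal L(O)$-terms. We may therefore take for $\mathcal S$ all models of $B$ within this bound, up to isomorphism.

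It remains to decide consistency from $\mathcal S$. In the disjoint union of its members, the $\mathcal L(O)$-terms have finitely many extensions. We compute a representative term for each of them by closing under the constructors; numbers up to the size of the union plus one suffice. Replacing the terms of a rule by representatives does not change its matches in $\mathcal S$.

If there is no positive example, a rule with $\bot$ in its body is consistent. Otherwise, treat the representatives as unary predicates and form the direct product with one factor for each pair of a model in $\mathcal S$ and a positive example. Read its elements as variables and its facts as body literals. Take the product of the examples as the head, and keep the linked part. The projections show that this rule $H^*$ covers all positive examples. Any rule over the representatives that does so maps homomorphically into $H^*$, and hence has a match wherever $H^*$ has one. A consistent rule therefore exists if and only if $H^*$ is consistent, which we test on $\mathcal S$. $\square$

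## 4 Applying the results

### 4.1 Learning programs

**Corollary 1 (No learner and no reduction to ILP).** *Consider Carin-$\mathcal{ALN}$ rules with terms of unbounded depth, or of depth at most any fixed $i\ge0$. There is no IDLP learning algorithm for single rules. No computable function of the input bounds the size of a smallest consistent rule. No computable transformation into the one-rule ILP problem for ground atomic facts preserves the existence and non-existence of consistent rules.*

*Proof.* Each of these would decide the consistency problem, contrary to Theorem 1. Note that $\le1\,r$ and $\le 1\,s$ have depth 0. $\square$

A program covers an example if, in every model, one of its rules has a match there.

**Corollary 2 (Several rules).** *For every fixed $k\ge1$, it is undecidable whether there is a consistent Carin-$\mathcal{ALN}$ program with at most $k$ rules.*

*Proof.* Add closed individuals $b_0,\dots,b_{k-1}$ that occur in no role fact and belong to neither $A$ nor $P$. Add primitive concepts $Q_1,\dots,Q_{k-1}$, asserting $Q_j$ of $b_j$ and $\neg Q_j$ of every other individual. Make $b_0$ a negative example and the other $b_j$ positive examples. If $\mathcal M$ accepts, the rule of Lemma 2 and the rules $h(X)\leftarrow Q_j(X)$ form a consistent program.

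Conversely, take a consistent program and extend each $\mathcal I_m$ by the isolated elements $b_j$. A rule with a match at $b_j$ in such a model has no role literals. For $j\ge1$ it must have $Q_j$ as a top-level conjunct, or it would cover $b_0$. This accounts for $k-1$ different rules, none of which ever has a match at $u$ or $p^\pm$. The remaining rule must cover these three examples by itself. By Lemma 5, $\mathcal M$ accepts. $\square$

### 4.2 Learning concepts

In concept learning one seeks a term $C$ such that $B\models C(a)$ holds for the positive examples and fails for the negative ones. Recall that $\mathcal{EL}$ has $\top$, primitive concepts, $\sqcap$ and $\exists R.C$.

**Corollary 3 (Concept learning without a terminology).** *The existence of a consistent concept for ground $\mathcal{ALN}$ facts is undecidable in every sublanguage of $\mathcal{ALEN}$ that extends $\mathcal{EL}$ by value restrictions or by at-most restrictions. This includes $\mathcal{FLE}$, $\mathcal{ALE}$ and $\mathcal{ALEN}$.*

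*Proof.* A concept $C$ amounts to the rule $h(X)\leftarrow C(X)$, and the tree rule of Lemma 2 can be written as one concept. The proof of Theorem 1 applies. $\square$

With an ontology, the construction needs neither terms in the rule nor closed individuals. Two fixed axioms suffice. They belong to the Krom fragment of DL-Lite [Artale et al., 2009], and can also be written in $\mathcal{ALC}$.

**Corollary 4 (A fixed ontology).** *Under the ontology*

$$\exists r^-\sqsubseteq\exists r,\qquad \neg P\sqsubseteq P',$$

*it is undecidable whether given atomic facts and examples have a consistent function-free Horn rule. The same holds for $\mathcal{EL}$ concepts.*

*Proof.* Keep the atomic facts of $B_{\mathcal M}$, and add $P'(a)$ whenever $\neg P(a)\in B_{\mathcal M}$. With $P'$ read as the complement of $P$, every $\mathcal I_m$ is a model of these facts and of the ontology.

The first axiom says that every $r$-filler has an $r$-filler, so an infinite $r$-path starts at $c_1$ in every model. If $\mathcal M$ accepts, follow the proof of Lemma 2 with $\mathit{On}_j=\exists r^j.P$ and $\mathit{Off}_j=\exists r^j.P'$, omitting the variables $Y_j$. The resulting tree rule is an $\mathcal{EL}$ concept. It covers the positive examples and has no match at $z$ in $\mathcal I_0$.

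If $\mathcal M$ does not accept, Lemma 5 gives every rule that covers the positive examples a match at $z$ in $\mathcal F$. Each literal of this match is one of the given facts, so the rule covers $z$. $\square$

### 4.3 Least general generalizations

A rule $G$ *generalizes* $H$ if $G\models H$, i.e. if $G$ has a match wherever $H$ has one, in every interpretation. A *least general generalization* (lgg) of a set of rules is a common generalization that is generalized by every other one. It was known that an lgg may fail to exist when terms have unbounded depth, and a depth bound was proposed as the remedy [Kietz, 2002, Theorem 4]. The bound does not suffice.

**Theorem 3 (The lgg is not computable).** *Fix $i\ge0$, and consider only rules with $\mathcal{ALN}$-terms of depth at most $i$. It is undecidable whether a given rule is an lgg of three given rules. No algorithm returns an lgg of a finite set of rules whenever one exists and reports failure otherwise.*

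*Proof.* Take new roles $o_1,\dots,o_{i+2}$. A *stem* is a path with these labels, in this order, whose inner elements are new and belong to no primitive concept. Let $\mathcal J$ consist of the filter, a new root, and two stems from the root to $z$.

For an element of $\mathcal J$, the conjunction of all terms of depth at most $i$ that it satisfies is equivalent to one computable term. For each role word of length at most $i$, this term records the common primitive concepts, negated primitive concepts and tightest number bounds of the elements reached, or $\bot$ if none is reached.

Let $H$ be the rule whose body lists these terms and the atomic facts of $\mathcal J$, with the root as head variable. For $a\in\{u,p^+,p^-\}$, obtain $H_a$ from $H$ by adding a new copy of $B_{\mathcal M}$, read with variables, and a stem from the head variable to $a$. In all four rules keep only the linked part. Then $H$ generalizes each $H_a$. We show that it is their lgg if and only if $\mathcal M$ does not accept.

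Suppose that $\mathcal M$ accepts. Put a stem in front of the rule of Lemma 2, with $\kappa_R$ chosen as $\le1\,R$. By the remark after that lemma, the result generalizes each $H_a$. It has no match at the root of $\mathcal J$, whereas $H$ has one. So $H$ is not least.

Suppose that $\mathcal M$ does not accept, and let $G$ be a common generalization. For $\lambda\in\Lambda$, obtain $\mathcal J_\lambda$ from $\mathcal J$ by redirecting the second stem to $x^*_\lambda$, in a disjoint copy of the interpretation of coordinate $\lambda$. Terms of depth at most $i$ cannot tell the roots of $\mathcal J$ and $\mathcal J_\lambda$ apart. So for $a=x^*_\lambda$, the rule $H_a$ has a match at the root of $\mathcal J_\lambda$, which sends both stems of $H$ to the first stem. Hence $G$ has a match at the root of every $\mathcal J_\lambda$. Fix these matches.

Regard the root and each inner position of a stem as further sorts. As in Lemma 5, all images of a variable have the same sort. Send the variables of the root sort to the root of $\mathcal J$. Removing them splits $G$ into connected pieces. In each coordinate, a piece lies entirely on the side of the first stem or entirely on the side of the second.

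If a piece lies on the first side in some coordinate, use that coordinate to match it in $\mathcal J$. Otherwise, send its stem variables to the corresponding elements of the first stem, and its other variables through $g$. Lemma 4 and $g(x^*)=z$ show that this preserves roles. It also preserves terms: at the old sorts by Lemma 4, and along the stem by induction, since each inner element has exactly one filler.

Together these maps give a match of $G$ at the root of $\mathcal J$. The body of $H$ implies every literal of this match, so $G$ generalizes $H$. This proves the first claim. The second follows because implication between rules is decidable, so a computed lgg could be compared with $H$. $\square$

## 5 Summary and Outlook

We have classified the one-rule consistency problem for every choice of $\mathcal{ALN}$ constructors. Negated primitive concepts and at-least restrictions keep it decidable. Value restrictions and at-most restrictions each make it undecidable, without recursion, a terminology or nested terms. Under open-world semantics, a learner for unrestricted Carin-$\mathcal{ALN}$ rules must therefore be incomplete or fail to terminate on some inputs. Closing the data restores decidability, but two open individuals are enough to lose it.

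Several questions remain. Our facts contain at-most restrictions, so they do not settle concept learning in $\mathcal{ALE}$ when the facts must be in $\mathcal{ALE}$ too. We do not know whether one open individual suffices, and we have not determined the complexity of the decidable cases. Finally, Corollary 2 bounds the number of rules. For unions of conjunctive queries of unbounded size, and without unique names, separability reduces to query answering [Jung et al., 2022]. It would be interesting to know whether consistency of unbounded programs stays decidable when unique names interact with number restrictions.
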